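# Guaranteed Acceleration of Nonconvex ADMM Based on Lipschitz Euler Fields

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ouyang, Peng, Yao, Zhang and Deng proved that nonconvex ADMM still converges when it is combined with safeguarded Anderson acceleration. They left open whether a speed-up can be guaranteed, even locally. We show that their safeguard does not improve the order of convergence in general, and that a different safeguard does. Under the hypotheses of their convergence theorem, our method replaces the condition number by its square root in the linear regime and doubles the rate exponent in the sublinear regime, up to logarithmic factors. It stores a constant number of vectors and solves only the usual ADMM subproblems. The limit need not be isolated, nondegenerate or a local minimizer, and the ADMM map may be discontinuous arbitrarily close to it. The proof rests on a geometric theorem: the Douglas-Rachford envelope of a subanalytic problem satisfies the inequality of star-convexity once the radial vector field is replaced by a suitable Lipschitz field.

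## 1. Introduction

Many tasks in geometry processing, simulation and imaging lead to problems of the form

$$\min_{x,z}\ f(x)+g(z)\qquad\text{s.t.}\quad Ax-Bz=c, \tag{1}$$

where $f$ and $g$ may be nonconvex. The alternating direction method of multipliers (ADMM) treats the two functions in separate subproblems. Its iterations are cheap, but high accuracy can take a great many of them.

Ouyang et al. [OPY\*20] apply Anderson acceleration to the equivalent Douglas-Rachford (DR) iteration, and keep an extrapolated point only if it lowers the DR envelope sufficiently. They prove convergence for subanalytic problems and report speed-ups in practice. They also point out that nothing guarantees such a speed-up. The available theory of Anderson acceleration needs a contractive or q-linearly convergent iteration, which nonconvex DR splitting need not be.

In this paper, we obtain a guarantee under their assumptions alone. The benchmark is the standard bound for ADMM in terms of the Kurdyka-Łojasiewicz (KL) exponent $\theta$ and constant $\kappa$ at the limit. The table gives the number of subproblem solves needed to bring the envelope within $\varepsilon$ of its limit, as $\varepsilon\to0$.

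| | ADMM | This paper |
|---|---|---|
| $\theta=\frac12$ | $O(\kappa\log\frac1\varepsilon)$ | $O(\sqrt\kappa\,\log^2(2\kappa)\log\frac1\varepsilon)$ |
| $\frac12<\theta<1$ | $O(\varepsilon^{-(2\theta-1)})$ | $O(\varepsilon^{-(2\theta-1)/2}\log^2\frac1\varepsilon)$ |

In the first row, the leading constant does not depend on the dimension.

Proofs of acceleration usually start from the star-convexity inequality $\langle\nabla F(w),w-w^*\rangle\ge F(w)-F(w^*)$. It fails in a curved valley, even for a polynomial. We observe that the proof survives if $w-w^*$ is replaced by any Lipschitz vector field that vanishes at $w^*$, and we show that a suitable field always exists.

The contributions are as follows.

- We prove that the envelope of every subanalytic problem in this class has such a *Lipschitz Euler field* (Theorem 4.1).
- We give a limited-memory safeguard for Anderson acceleration that converges and attains the rates above at an arbitrary limit point, given an upper bound on its KL parameters (Theorem 4.4).
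- We show that a version needing no KL parameters has Nesterov's complexity $O(\varepsilon^{-1/2})$, up to logarithms, on every such nonconvex problem (Theorem 4.5).

## 2. Related Works

**Nonconvex ADMM and DR splitting.** Convergence with one smooth term was established in [LP16, TP20], and [LYCM26] treats two nonsmooth blocks. The rates in this literature are the unaccelerated KL rates of [AB09]. The DR envelope comes from [PSB14], where it yields a Nesterov-type method for convex problems with a quadratic term. The Broyden method of [TSP22] converges superlinearly, but it uses full memory and needs regularity and nondegeneracy at the limit.

**Anderson acceleration.** It was applied to nonconvex ADMM in [ZPOD19, OPY\*20]. Local improvements of the convergence factor are proved in [EPRX20, LZ26, QLD26] under differentiability and contraction hypotheses. We assume neither.

**Momentum methods.** Rates of the orders in our table are known for convex functions [NN85, RdA20, ADR19]. Acceleration extends to star-convex and quasar-convex functions [NGGD21, HSS20], and our bisection step is adapted from [HSS20]. For $\theta=\frac12$, local acceleration is known for smooth functions whose minimizers form a manifold [KW24, GW25]. Faster rates hold on some special classes, such as smooth functions with quartic growth and a rank condition [DDJ24]. On the other hand, the KL inequality with $\theta=\frac12$ permits no acceleration that is uniform over all instances and dimensions [YFL23]. Accordingly, our bounds contain constants that depend on the instance.

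**Subanalytic geometry.** Theorem 4.1 strengthens the Bochnak-Łojasiewicz inequality $F(w)-F(w^*)\le C\|w-w^*\|\,\|\nabla F(w)\|$. Differentiating along Puiseux arcs is the classical way to prove inequalities of this kind [Kur98, KMP00], and Proposition 4.2 is a form of the semismoothness of tame maps [BDL09]. Our additional step is to differentiate along finitely many arcs at once and then apply the Lipschitz selection theorem of Fefferman and Shvartsman [FS18].

## 3. Algorithm

### 3.1. Preliminary

**DR splitting.** Let $\gamma=1/\beta$, where $\beta$ is the ADMM penalty, and define on $\mathbb R^n$

$$\varphi_1(u)=\inf\{f(x):Ax=u\},\qquad \varphi_2(v)=\inf\{g(z):Bz+c=v\}.$$

We assume that the ADMM subproblems have solutions. ADMM is then equivalent to the iteration

$$u=\operatorname{prox}_{\gamma\varphi_1}(s),\qquad v\in\operatorname{prox}_{\gamma\varphi_2}(2u-s),\qquad s^+=s-(u-v) \tag{2}$$

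by [TP20, Theorem 5.5]. Each proximal evaluation is one ADMM subproblem, which we call a *solve*. A stationary point of (1) is recovered from a fixed point of (2) as described in [OPY\*20].

**DR envelope.** One iteration also provides the value

$$\psi_{\mathrm E}(s)=\varphi_1(u)+\varphi_2(v)+\tfrac1\gamma\langle s-u,v-u\rangle+\tfrac1{2\gamma}\|v-u\|^2 .$$

**Assumptions.** The following hold throughout.

- **(A.1)** $\nabla\varphi_1$ is $L$-Lipschitz, and $\varphi_1-\frac\sigma2\|\cdot\|^2$ is convex for some $\sigma\in[-L,L]$.
- **(A.2)** $\varphi_2$ is proper and lower semicontinuous, and $\varphi_1+\varphi_2$ is level-bounded.
- **(A.3)** $\gamma L<1$ and $-2\gamma\sigma<1$.
- **(A.4)** $\varphi_1$ and $\varphi_2$ have subanalytic graphs.

They follow from the hypotheses of the global convergence theorem in [OPY\*20]. That theorem takes the formula for $\psi_{\mathrm E}$ to be subanalytic in $(s,u,v)$, which gives (A.4) after freezing two variables and subtracting a polynomial. We call a constant *structural* if it depends only on $\gamma L$ and $\gamma\sigma$.

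### 3.2. A Momentum Safeguard for Anderson Acceleration

#### 3.2.1. The Reflected Variable

We describe a point $s$ by its reflection $w=w(s)=2u-s$. Put

$$F(w)=\gamma\,\psi_{\mathrm E}(s),\qquad \operatorname{Res}(w)=u-\operatorname{prox}_{\gamma\varphi_2}(w),\qquad b=\frac{1+\gamma L}{1-\gamma L}.$$

We call $w$ a *fixed point* if $0\in\operatorname{Res}(w)$. For a residual $r\in\operatorname{Res}(w)$, the *plain step* (2) leads to $w^+=w(s-r)$. In the variable $w$, the residual acts as a gradient of $F$.

**Proposition 3.1.** *The map $s\mapsto w(s)$ is a bijection, and both it and its inverse are $b$-Lipschitz. Moreover:*

*(a) $F$ is continuous and level-bounded. The map $\operatorname{Res}$ is locally bounded, with nonempty values and closed graph.*

*(b) For all $w,w'$ and all $r\in\operatorname{Res}(w)$,*

$$F(w')\le F(w)+\langle r,w'-w\rangle+\tfrac b2\|w'-w\|^2. \tag{3}$$

*(c) There is a structural constant $c_0>0$ such that*

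$$F(w^+)\le F(w)-c_0\|r\|^2,\qquad \|w^+-w\|\le b\|r\|. \tag{4}$$

*(d) For any target $\tilde w$, the iteration $s_{j+1}=s_j-(w(s_j)-\tilde w)/b$ satisfies*

$$\|w(s_j)-\tilde w\|\le b^2(1-b^{-2})^{j/2}\,\|w(s_0)-\tilde w\|.$$

Appendix A contains the proof. By (d), a prescribed value of $w$ can be approached at a linear rate, at one solve per iteration. Every point below is stored together with its $s$.

#### 3.2.2. Accelerated Runs

When [OPY\*20] reject an Anderson candidate, they fall back on a plain step. Algorithm 1 falls back on a momentum step. Its bisection chooses the point at which the residual is sampled, so that the momentum can grow substantially only when $F$ decreases.

> **Algorithm 1:** $\operatorname{Run}(w_0,N)$.
>
> Set $p_0=0$, $J=\lceil\log_2(6bN)\rceil$ and $h=2^{-J}$. For $k=0,\dots,N-1$:
>
> 1. Let $\omega(0)=w_k$. For $t\in(0,1]$, let $\omega(t)$ be a point with $\|\omega(t)-w_k-tp_k\|\le h^2\|p_k\|$. It is computed from $w_k$ by Proposition 3.1(d) when first needed.
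> 2. Set $D=\max\{F(w_k)-F(\omega(1)),0\}$ and $H(t)=F(\omega(t))+Dt$.
> 3. Set $t=0$. For $i=1,\dots,J$, replace $t$ by $t+2^{-i}$ if $H(t+2^{-i})<H(t)$.
> 4. Set $\bar w_k=\omega(t)$, let $r_k$ be its residual, and set $p_{k+1}=p_k-r_k$.
> 5. Let $\hat w_k$ be whichever of $\omega(1)$ and $\bar w_k^+$ has the smaller value of $F$.
> 6. Form an Anderson candidate $w_{\rm AA}$. If $F(w_{\rm AA})\le F(\hat w_k)-\frac1N\|w_{\rm AA}-\hat w_k\|^2$, set $w_{k+1}=w_{\rm AA}$. Otherwise set $w_{k+1}=\hat w_k$.
>
> Return $w_N$.

The analysis allows any candidate in step 6, including $\hat w_k$ itself. Each iteration uses $J+1$ trial points, and each trial point costs $O(J)$ solves. A run therefore costs at most $CN\log^2(2N)$ solves, with $C$ structural. Apart from the Anderson history, it stores a constant number of vectors. We call $F(w_0)-F(w_N)$ the *drop* of the run.

#### 3.2.3. Criterion for Accepting Runs

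If the solutions are not isolated, successive runs could drift along the solution set. Algorithm 2 prevents this. It takes inputs $\theta\in[\frac12,1)$ and $\kappa\ge1$, and uses the structural constants

$$a=\sqrt{6(1+1/c_0)},\qquad C_1=16ba^2+2a(2b/c_0+1),\qquad M_0=\lceil C_1^2\rceil+1 .$$

> **Algorithm 2:** Restarts with an acceptance test.
>
> Start from any $w$, with $\tau=1$, $M=M_0$ and $i=0$. Repeat the following *round*.
>
> 1. Set $N=\lceil\sqrt\kappa\,\tau^{1/2-\theta}\rceil$ and $w'=w$.
> 2. Repeat $w'\leftarrow\operatorname{Run}(w',N)$ until the latest run has drop at most $\tau$, or $F(w)-F(w')>M\tau$.
> 3. If $F(w)-F(w')\le M\tau$, **accept**: set $w\leftarrow w'$ and $\tau\leftarrow\tau/2$.
> 4. Otherwise **reject**:
>    - Set $i\leftarrow i+1$ and $\tau\leftarrow2^{-i}\tau$. If $\theta>\frac12$, set $M\leftarrow M+1$.
>    - Apply plain steps to $w$ until its residual has norm at most $\tau$.
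>    - If now $F(w')<F(w)-\tau$, replace $w$ by $w'$.

The successive values of $w$ are called the *retained points*.

### 3.3. Discussion

The whole-sequence convergence theorem of [OPY\*20] requires an accepted candidate to lower $\psi_{\mathrm E}$ by at least $\nu_2\|s_{\rm AA}-s_k\|^2$, with $\nu_2>0$ fixed. This requirement can limit the gain to a constant factor.

**Proposition 3.2.** *Let $n=1$, $\varphi_1=0$ and $\varphi_2(v)=v^q$ with $q\ge4$ even, so that the KL exponent is $\theta=1-1/q$. From every sufficiently small $s_0\ne0$, the algorithm of [OPY\*20] with $\nu_2>0$ needs $\Omega(\varepsilon^{-(2\theta-1)})$ iterations to reach $\psi_{\mathrm E}\le\varepsilon$, whatever its memory. The same is true of plain ADMM.*

See Appendix A for the proof.

## 4. Convergence Analysis

Let $K$ be the compact set on which $F$ does not exceed its initial value. Throughout this section, $w^*\in K$ is a fixed point and $F^*=F(w^*)$. We start with the geometry.

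**Theorem 4.1 (Lipschitz Euler field).** *There exist $\eta,\Lambda>0$ with the following property. Let $S=\{w\in K:0<F(w)-F^*<\eta\}$. There is a $\Lambda$-Lipschitz map $X:S\cup\{w^*\}\to\mathbb R^n$ such that $X(w^*)=0$ and*

$$\langle r,X(w)\rangle\ge F(w)-F^*\qquad\text{for all }w\in S,\ r\in\operatorname{Res}(w).$$

The constant $\Lambda$ depends on the instance. If we allow an error $o(\|w-w^*\|^2)$, then the radial field $(w-w^*)/2$ works for every instance. This is why the leading constant for $\theta=\frac12$ is structural.

**Proposition 4.2.** *For every $\xi>0$ there is a neighborhood of $w^*$ in which*

$$\langle r,w-w^*\rangle\ge2(F(w)-F^*)-\xi\|w-w^*\|^2$$

*for all $r\in\operatorname{Res}(w)$ satisfying $c_0\|r\|^2\le F(w)-F^*$.*

Both results are proved in Appendix B. The algorithm never computes $X$. The field enters only through the next estimate, proved in Appendix C.

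**Theorem 4.3.** *Consider a run of $N$ steps from $w_0\in K$ with drop $d$, and suppose that $\delta:=F(w_N)-F^*\ge0$. Put*

$$R=\|w_N-w^*\|,\qquad E=8ba^2d+\frac{aR\sqrt d}{N}.$$

*(a) If $F(w_0)<F^*+\eta$, then $\delta\le\Lambda E$.*

*(b) Given $N$ and $\xi>0$, we have $\delta\le\frac12E+\xi(R^2+d)$ whenever $R$ and $d$ are small enough.*

Thus the drop is at least of order $\min\{\delta,\,N^2\delta^2/R^2\}$. For $N$ plain steps, (4) and the Bochnak-Łojasiewicz inequality give only $N$ in place of $N^2$.

We say that $w^*$ has the *KL property with parameters $(\theta,\kappa)$* if

$$(F(w)-F^*)^{2\theta}\le\kappa\|r\|^2 \tag{5}$$

for all $w$ near $w^*$ with $F(w)>F^*$ and all $r\in\operatorname{Res}(w)$. By Lemma B.1, a single pair with $\theta<1$ serves all fixed points in $K$. Inequalities (4) and (5) give the ADMM column of the table in Section 1. Our main result gives the other column.

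**Theorem 4.4.** *Suppose (A.1)–(A.4) hold, and run Algorithm 2 with inputs $(\theta,\kappa)$.*

*(a) For any inputs, the retained points form a sequence of finite length that converges to a fixed point $w^*$.*

*(b) If $\theta=\frac12$ and (5) holds at $w^*$, then $F(w)-F^*\le\varepsilon$ after at most*

$$C\sqrt\kappa\,\log^2(2\kappa)\,\log(1/\varepsilon)+C'$$

*solves. Here $C$ is structural and $C'$ is independent of $\varepsilon\in(0,1)$.*

*(c) If $\theta>\frac12$ and (5) holds at $w^*$ with exponent $\theta$ and any constant, then $F(w)-F^*\le\varepsilon$ after $O(\varepsilon^{1/2-\theta}\log^2(1/\varepsilon))$ solves.*

*In (b) and (c), only finitely many rounds are rejected, and the same number of solves gives $\|w-w^*\|=O(\varepsilon^{1-\theta})$.*

The proof is in Appendix D. Much of the result survives without the acceptance test.

**Theorem 4.5.** *Let $w^{j+1}=\operatorname{Run}(w^j,N_j)$, and let $w^*$ be a cluster point. Then $w^*$ is a fixed point, and $\delta_j=F(w^j)-F^*$ decreases to zero.*

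*(a) If $N_j=\lceil2^{\sqrt j}\rceil$, then $\delta_j\le\varepsilon$ after $O(\varepsilon^{-1/2}\log^3(1/\varepsilon))$ solves.*

*Suppose in addition that $F(w)-F^*\ge\mu\|w-w^*\|^q$ near $w^*$, with $\mu>0$.*

*(b) If $q>2$ and $N_j$ is as in (a), then $w^j\to w^*$, and $O(\varepsilon^{1/q-1/2}\log^3(1/\varepsilon))$ solves suffice.*

*(c) If $q=2$ and $N_j\equiv N$, then $w^j\to w^*$, and for large $j$*

$$\delta_{j+1}\le\frac{\delta_j}{1+c\min\{1,\mu N^2\}}$$

*with $c>0$ structural.*

Appendix E gives the proof. By the Łojasiewicz inequality, the growth condition holds at every strict local minimizer of $F$ for some $q\ge2$.

**Remark 4.6.** The proofs use only Proposition 3.1 and subanalyticity. They therefore apply to any level-bounded subanalytic function $\phi$ with an $L$-Lipschitz gradient: take $F=\phi/L$, $r=\nabla\phi(w)/L$, $w^+=w-r$, $b=1$ and $c_0=\frac12$. Trial points are then available directly, which removes one logarithm from each count.

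## 5. Examples

**Sparse logistic regression.** The $\ell_{1/2}$-regularized problem in [OPY\*20] is shown there to satisfy their hypotheses. Theorems 4.4 and 4.5 therefore apply to it whenever the penalty satisfies (A.3).

**A curved valley.** Let $\phi(x,y)=(y-x^2)^2+x^{10}$. On the curve $y=x^2+x^5$ we have $\langle\nabla\phi,(x,y)\rangle=-2x^7+12x^{10}$, which is negative for small $x>0$. So $\phi$ is not quasar-convex in any neighborhood of its minimizer. The field $X=\frac1{10}(x,\,5y-3x^2)$ nevertheless satisfies $\langle\nabla\phi,X\rangle=\phi$.

**Overestimated rank.** Let $\varphi_1(U)=\frac12\|\mathcal A(U-U^*)\|^2$ on $m\times m$ matrices, and let $\varphi_2$ be the indicator of $\{\operatorname{rank}U\le\ell\}$, where $\operatorname{rank}U^*<\ell<m$. Suppose that the linear map $\mathcal A$ annihilates no nonzero matrix of rank at most $2\ell$. The projection onto the constraint is multivalued at points arbitrarily close to $U^*$, so the DR map is not continuous on any neighborhood of the solution. However, the objective grows quadratically. So does $F$, because

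$$\psi_{\mathrm E}(s)\ge\varphi_1(v)+\varphi_2(v)+\tfrac{1-\gamma L}{2\gamma}\|u-v\|^2 .$$

Hence Theorem 4.5(c) applies at $U^*$.

## 6. Concluding Remarks

Nonconvex ADMM admits a quadratic speed-up over its KL rates, up to logarithms and with constant memory, on the whole class of problems for which [OPY\*20] prove convergence of the iterates. The reason is that subanalyticity supplies a curved version of star-convexity, and momentum needs no more than that.

The result has several limitations. The guarantee comes from the safeguard, and we do not show that Anderson's least-squares coefficients achieve it by themselves. The bounds are asymptotic, and we have no estimate of $\Lambda$ or of the time of the last rejection. Algorithm 2 needs an upper bound on $\theta$, and also on $\kappa$ when $\theta=\frac12$. Its structural constants are large, and we have not tested it numerically.

## References

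[AB09] H. Attouch, J. Bolte. On the convergence of the proximal algorithm for nonsmooth functions involving analytic features. *Math. Program.* 116 (2009).

[ADR19] J.-F. Aujol, C. Dossal, A. Rondepierre. Optimal convergence rates for Nesterov acceleration. *SIAM J. Optim.* 29 (2019).

[BDL09] J. Bolte, A. Daniilidis, A. Lewis. Tame functions are semismooth. *Math. Program.* 117 (2009).

[DDJ24] D. Davis, D. Drusvyatskiy, L. Jiang. Gradient descent with adaptive stepsize converges (nearly) linearly under fourth-order growth. arXiv:2409.19791.

[DM96] L. van den Dries, C. Miller. Geometric categories and o-minimal structures. *Duke Math. J.* 84 (1996).

[EPRX20] C. Evans, S. Pollock, L. Rebholz, M. Xiao. A proof that Anderson acceleration improves the convergence rate in linearly converging fixed-point methods (but not in those converging quadratically). *SIAM J. Numer. Anal.* 58 (2020).

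[FS18] C. Fefferman, P. Shvartsman. Sharp finiteness principles for Lipschitz selections. *Geom. Funct. Anal.* 28 (2018).

[GW25] K. Gupta, S. Wojtowytsch. Nesterov acceleration in benignly non-convex landscapes. *ICLR* (2025).

[HSS20] O. Hinder, A. Sidford, N. Sohoni. Near-optimal methods for minimizing star-convex functions and beyond. *COLT* (2020).

[KMP00] K. Kurdyka, T. Mostowski, A. Parusiński. Proof of the gradient conjecture of R. Thom. *Ann. of Math.* 152 (2000).

[Kur98] K. Kurdyka. On gradients of functions definable in o-minimal structures. *Ann. Inst. Fourier* 48 (1998).

[KW24] S. Kassing, S. Weissmann. Polyak's heavy ball method achieves accelerated local rate of convergence under Polyak-Łojasiewicz inequality. arXiv:2410.16849.

[LP16] G. Li, T. K. Pong. Douglas-Rachford splitting for nonconvex optimization with application to nonconvex feasibility problems. *Math. Program.* 159 (2016).

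[LYCM26] H. Lin, J. Yang, S. Chen, S. Ma. Fixed-parameter ADMM for nonconvex nonsmooth optimization. arXiv:2612.33172.

[LZ26] G. Lerman, T. Zhang. When windowed Anderson acceleration converges faster. arXiv:2610.30073.

[NGGD21] Y. Nesterov, A. Gasnikov, S. Guminov, P. Dvurechensky. Primal-dual accelerated gradient methods with small-dimensional relaxation oracle. *Optim. Methods Softw.* 36 (2021).

[NN85] A. Nemirovskii, Y. Nesterov. Optimal methods of smooth convex minimization. *USSR Comput. Math. Math. Phys.* 25 (1985).

[OPY\*20] W. Ouyang, Y. Peng, Y. Yao, J. Zhang, B. Deng. Anderson acceleration for nonconvex ADMM based on Douglas-Rachford splitting. *Comput. Graph. Forum* 39(5) (2020).

[PSB14] P. Patrinos, L. Stella, A. Bemporad. Douglas-Rachford splitting: complexity estimates and accelerated variants. *IEEE CDC* (2014).

[QLD26] T. Quartz, J. Liu, H. De Sterck. On the global convergence of Anderson acceleration. arXiv:2612.02735.

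[RW98] R. T. Rockafellar, R. J.-B. Wets. *Variational Analysis.* Springer, 1998.

[TP20] A. Themelis, P. Patrinos. Douglas-Rachford splitting and ADMM for nonconvex optimization: tight convergence results. *SIAM J. Optim.* 30 (2020).

[TSP22] A. Themelis, L. Stella, P. Patrinos. Douglas-Rachford splitting and ADMM for nonconvex optimization: accelerated and Newton-type linesearch algorithms. *Comput. Optim. Appl.* 82 (2022).

[YFL23] P. Yue, C. Fang, Z. Lin. On the lower bound of minimizing Polyak-Łojasiewicz functions. *COLT* (2023).

[ZPOD19] J. Zhang, Y. Peng, W. Ouyang, B. Deng. Accelerating ADMM for efficient simulation and optimization. *ACM Trans. Graph.* 38 (2019).

## Appendix A: Proofs for Propositions 3.1 and 3.2

*Proof of Proposition 3.1.* Put $\lambda=\gamma L<1$. We have $s=u+\gamma\nabla\varphi_1(u)$ and $w=u-\gamma\nabla\varphi_1(u)$, and both maps of $u$ are bijections by the contraction principle. For differences between two points,

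$$\langle\Delta s,\Delta w\rangle\ge(1-\lambda^2)\|\Delta u\|^2\ge b^{-1}\max\{\|\Delta s\|^2,\|\Delta w\|^2\}.$$

This gives the two Lipschitz bounds. It also gives

$$\|\Delta s-\Delta w/b\|^2\le\|\Delta s\|^2-b^{-1}\langle\Delta s,\Delta w\rangle\le(1-b^{-2})\|\Delta s\|^2,$$

and (d) follows.

Since $s-u=u-w$, the envelope can be written as

$$F(w)=\max_{u'}\big\{\gamma\varphi_1(u')-\tfrac12\|u'-w\|^2\big\}+\min_{v'}\big\{\gamma\varphi_2(v')+\tfrac12\|v'-w\|^2\big\}. \tag{6}$$

The first problem is strongly concave, with maximizer $u$. Its value has gradient $u-w=\gamma\nabla\varphi_1(u)$, which is $\frac\lambda{1-\lambda}$-Lipschitz in $w$. If $v$ solves the second problem at $w$, then testing it at $w'$ shows that the second term increases by at most $\langle w-v,w'-w\rangle+\frac12\|w'-w\|^2$. Adding the two bounds gives (3), because $1+\frac\lambda{1-\lambda}\le b$.

As $\varphi_1+\varphi_2$ is bounded below, $\varphi_2$ is prox-bounded with threshold at least $1/L>\gamma$. The continuity of $F$ and the properties of $\operatorname{Res}$ thus follow from [RW98, Theorem 1.25]. Level-boundedness is [TP20, Theorem 3.4]. The first inequality in (4) is [TP20, Theorem 4.1] with relaxation parameter one, and the second is the Lipschitz bound. ∎

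*Proof of Proposition 3.2.* Here $\psi_{\mathrm E}$ is the Moreau envelope of $v^q$. It is convex and even, with $|\psi_{\mathrm E}'(s)|\le q|s|^{q-1}$ and $\psi_{\mathrm E}(s)\sim s^q$ as $s\to0$. Every step, accelerated or plain, lowers it by at least $\nu|s_{k+1}-s_k|^2$, where $\nu=\min\{\nu_2,c_0/\gamma\}$. Hence $|s_k|$ is nonincreasing, and convexity gives

$$|s_{k+1}-s_k|\le(q/\nu)|s_k|^{q-1}.$$

If $(q/\nu)|s_0|^{q-2}\le\frac12$, this implies $|s_{k+1}|^{2-q}\le|s_k|^{2-q}+C$ for a constant $C$. Therefore $\psi_{\mathrm E}(s_k)=\Omega(k^{-q/(q-2)})$, and $(q-2)/q=2\theta-1$. ∎

## Appendix B: Proofs for Theorem 4.1 and Proposition 4.2

*Definable* means globally subanalytic. We use three standard facts [DM96].

- **(T.1)** Semialgebraic sets and bounded subanalytic sets are definable, and so is every set described from them by a first-order formula. A definable subset of $\mathbb R$ is a finite union of points and intervals.
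- **(T.2)** A definable family of nonempty sets has a definable selection.
- **(T.3)** For small $t>0$, a bounded definable map $G(t)\in\mathbb R^m$ is either zero or a convergent Puiseux series. In the latter case there are $e\ne0$ and $\alpha\ge0$ such that $G(t)=et^\alpha+o(t^\alpha)$ and $tG'(t)=\alpha et^\alpha+o(t^\alpha)$.

We also use the finiteness principle for Lipschitz selections.

**Theorem ([FS18, Theorem 1.1]).** *Let $\Phi$ assign a nonempty compact convex subset of $\mathbb R^n$ to each point of a metric space. Suppose that its restriction to every set of at most $2^n$ points has an $\ell$-Lipschitz selection. Then $\Phi$ has a $C_n\ell$-Lipschitz selection, where $C_n$ depends only on $n$.*

For $w$ in a ball, the optimal points in (6) and their function values are bounded. We may therefore restrict both problems to bounded parts of the graphs of $\varphi_1$ and $\varphi_2$ without changing their solutions. By (A.4) and (T.1), $F$ and $\operatorname{Res}$ are definable on every ball, and $K$ is definable.

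Suppose that an arc $w(t)$ and the function $F(w(t))$ are differentiable at $t$. Apply (3) to $w(t)$ and $w(t\pm t')$, divide by $t'$, and let $t'\downarrow0$. This gives the chain rule

$$\tfrac{d}{dt}F(w(t))=\langle r,w'(t)\rangle\qquad\text{for every }r\in\operatorname{Res}(w(t)). \tag{7}$$

*Proof of Theorem 4.1.* Let $m=2^n$ and $t\in(0,1)$. Consider tuples $(w_1,\dots,w_m)\in K^m$, with repetitions allowed, such that $0<F(w_i)-F^*<t$ for all $i$. Call such a tuple *$t$-good* if there are vectors $X_1,\dots,X_m$ such that, for all $i,j$ and all $r\in\operatorname{Res}(w_i)$,

$$\|X_i-X_j\|\le\frac{\|w_i-w_j\|}{t},\qquad\|X_i\|\le\frac{\|w_i-w^*\|}{t},\qquad\langle r,X_i\rangle\ge F(w_i)-F^*. \tag{8}$$

Call it *$t$-bad* otherwise. We claim that for some $t$ there is no $t$-bad tuple.

Suppose not. Badness is a first-order condition on $t$ and the tuple. By (T.2), there are definable arcs $w_i(t)$ that form a $t$-bad tuple for every $t\in(0,1)$. Apply (T.3) to the finitely many maps $G=w_i-w_j$ and $G=w_i-w^*$. It gives a constant $C$ such that

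$$\|tG'(t)\|\le C\|G(t)\|$$

for each of these maps and all small $t$. The function $f_i(t)=F(w_i(t))-F^*$ lies in $(0,t)$, so its leading exponent is at least one. Hence $2tf_i'(t)\ge f_i(t)$ for small $t$.

Now set $X_i=2t\,w_i'(t)$. By (7), every $r\in\operatorname{Res}(w_i(t))$ satisfies $\langle r,X_i\rangle=2tf_i'(t)\ge f_i(t)$. The other two conditions in (8) hold once $2C\le1/t$. So the tuple is $t$-good for small $t$, a contradiction. This proves the claim.

Let $\eta$ be a value of $t$ with no bad tuple. Define $\Phi(w^*)=\{0\}$ and, for $w\in S$,

$$\Phi(w)=\big\{Y:\ \|Y\|\le\|w-w^*\|/\eta,\ \ \langle r,Y\rangle\ge F(w)-F^*\ \text{ for all }r\in\operatorname{Res}(w)\big\}.$$

These sets are compact and convex. By the claim they are nonempty, and any $2^n$ points of $S\cup\{w^*\}$ admit a $(1/\eta)$-Lipschitz selection. The finiteness principle yields $X$, with $\Lambda=C_n/\eta$. ∎

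*Proof of Proposition 4.2.* The inequality holds at $w=w^*$. If it fails arbitrarily close to $w^*$, then (T.1) and (T.2) give a definable arc of violating pairs $(w(t),r(t))$ with $\|w(t)-w^*\|=t$.

Put $f_0(t)=F(w(t))-F^*$. Applying (3) at $w^*$ with residual zero gives

$$c_0\|r(t)\|^2\le f_0(t)\le bt^2/2 .$$

So $r(t)=O(t)$. By (T.3), $tw'(t)=w(t)-w^*+o(t)$ and $tf_0'(t)=2f_0(t)+o(t^2)$. Using (7),

$$\langle r(t),w(t)-w^*\rangle=tf_0'(t)+o(t^2)=2f_0(t)+o(t^2).$$

For small $t$, this contradicts the choice of the arc. ∎

The last lemma is a form of the KL inequality [Kur98], included for completeness.

**Lemma B.1.** *For every $\bar F\in\mathbb R$ there are $\theta_0\in[\frac12,1)$ and $\kappa_0$ such that $(F(w)-\bar F)^{2\theta_0}\le\kappa_0\|r\|^2$ whenever $w\in K$, $r\in\operatorname{Res}(w)$, and $F(w)-\bar F$ is positive and small. Moreover, $F$ takes finitely many values at the fixed points in $K$.*

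*Proof.* By (T.1), we may assume that the level $\bar F+t$ meets $K$ for all small $t>0$. Choose definably a pair $(w(t),r(t))$ that minimizes $\|r\|$ on this level. Then (7) gives $1\le\|r(t)\|\,\|w'(t)\|$. Applying (T.3) to $w(t)-w(0^+)$ gives $\|w'(t)\|=O(t^{-\theta_0})$ for some $\theta_0\in[\frac12,1)$, which proves the first claim.

If the second claim failed, the values at fixed points would contain an interval. We could then choose such an arc with $r(t)=0$, contradicting $1\le\|r(t)\|\,\|w'(t)\|$. ∎

## Appendix C: Proof for Theorem 4.3

**Lemma C.1.** *In a run of $N$ steps with drop $d$, put $P=a\sqrt d$. Then*

$$F(w_{k+1})\le F(\hat w_k)\le F(\bar w_k)-c_0\|r_k\|^2,\qquad F(\bar w_k)\le F(w_k) \tag{9}$$

*for all $k<N$, and $\|p_k\|\le P$ for all $k\le N$. The polygon $w_0,\bar w_0,\hat w_0,w_1,\dots,w_N$ has length at most $4bNP$, and each of its edges has length at most $2b\sqrt N P$.*

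*Proof.* Fix $k$, and write $p=p_k$ and $r=r_k$. By the definition of $D$, we have $H(0)\le H(1)$. After $i$ bisection steps,

$$H(t)\le H(0)\qquad\text{and}\qquad H(t)\le H(t+2^{-i}).$$

Indeed, if $t$ moves, then $H(t)$ decreases and the right endpoint stays the same. If $t$ does not move, the second inequality is the outcome of the test.

The first inequality gives $F(\bar w_k)\le F(w_k)$, and the rest of (9) follows from (4) and steps 5 and 6. In particular,

$$d_k:=F(w_k)-F(w_{k+1})\ge\max\{D,\ c_0\|r\|^2\}.$$

Write $\omega(t+h)-\bar w_k=hp+e$, where $\|e\|\le2h^2\|p\|$ and hence $\|hp+e\|\le2h\|p\|$. The inequality $H(t)\le H(t+h)$ and (3) give

$$-Dh\le h\langle r,p\rangle+2h^2\|r\|\|p\|+2bh^2\|p\|^2 .$$

Thus $-\langle r,p\rangle\le D+h\|r\|^2+3bh\|p\|^2$. Since $6bh\le1/N$,

$$\|p_{k+1}\|^2=\|p\|^2-2\langle r,p\rangle+\|r\|^2\le(1+1/N)\|p_k\|^2+(2+2/c_0)\,d_k .$$

We have $p_0=0$, $\sum_kd_k=d$ and $(1+1/N)^N<3$, so $\|p_k\|\le P$. Also $\|r_k\|\le\sqrt{d/c_0}\le P$.

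Finally, $t\le1-h$ gives $\|\bar w_k-w_k\|\le P$. For either choice in step 5, $\|\hat w_k-\bar w_k\|\le2bP$. Step 6 gives $\|w_{k+1}-\hat w_k\|\le\sqrt{Nd_k}$, and these terms sum to at most $N\sqrt d\le NP$. Both length bounds follow. ∎

*Proof of Theorem 4.3.* Let $X$ be any $\ell$-Lipschitz field that is defined at the points $\bar w_k$ and vanishes at $w^*$. Since $r_k=p_k-p_{k+1}$ and $p_0=0$, summation by parts gives

$$\sum_{k=0}^{N-1}\langle r_k,X(\bar w_k)\rangle=\sum_{k=1}^{N-1}\langle p_k,X(\bar w_k)-X(\bar w_{k-1})\rangle-\langle p_N,X(\bar w_{N-1})\rangle .$$

This is a discrete form of the virial identity of mechanics. By Lemma C.1, the sum on the right is at most $\ell P\cdot4bNP$, and the last term is at most $\ell P(R+4bNP)$ in absolute value. Hence

$$\frac1N\sum_{k=0}^{N-1}\langle r_k,X(\bar w_k)\rangle\le\ell E. \tag{10}$$

By (9), $F(\bar w_k)-F^*\ge\delta+c_0\|r_k\|^2$ for every $k$.

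(a) We may assume $\delta>0$. Then every $\bar w_k$ lies in $S$. For the field of Theorem 4.1, each summand in (10) is at least $\delta$.

(b) Every $\bar w_k$ lies within $R+4baN\sqrt d$ of $w^*$, so Proposition 4.2 applies to it with any given $\xi'>0$ once $R$ and $d$ are small. Taking $X(w)=(w-w^*)/2$ in (10) gives

$$\delta\le\tfrac12E+\tfrac{\xi'}2\big(R+4baN\sqrt d\big)^2 .$$

Choose $\xi'=2\xi/(1+16b^2a^2N^2)$ and apply the Cauchy-Schwarz inequality. ∎

## Appendix D: Proof for Theorem 4.4

Every round terminates. Step 2 makes at most $M+1$ runs, and the residuals of plain steps tend to zero by (4). Each round at least halves $\tau$ and increases $M$ by at most one, so $M\tau\to0$. The values of $F$ at retained points decrease to a limit, which we denote by $F^*$.

Put $\rho(\tau)=\sqrt\kappa\,\tau^{1-\theta}$. Since $\tau\le1\le\kappa$, the value of $N$ in a round satisfies

$$\rho(\tau)\le N\sqrt\tau\le2\rho(\tau).$$

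**Step 1: length of the accepted rounds.** In an accepted round, the total drop is at most $M\tau$, and every run but the last has drop greater than $\tau$. So there are at most $M$ runs. By Lemma C.1 and the Cauchy-Schwarz inequality, the round moves $w$ by at most

$$4baN\sqrt{M\cdot M\tau}\le8baM\rho(\tau). \tag{11}$$

Let $\tau_i$ be the value of $\tau$ at the start of the $i$-th rejected round. The accepted rounds between this rejection and the next, if there is one, have total length at most

$$\frac{8ba}{1-2^{\theta-1}}\,(M_0+i)\,2^{-i(1-\theta)}\rho(\tau_i).$$

The $\tau_i$ decrease, and $(M_0+i)2^{-i(1-\theta)}$ is summable. Hence the accepted rounds have finite total length. Moreover, for large $i$, *all* accepted rounds after the $i$-th rejection together have length at most $\rho(\tau_i)$.

**Step 2: plain steps and replacements.** Suppose that a plain step lowers $F-F^*$ from $\delta>0$ to $\delta'\ge0$, and that $\delta^{2\theta_0}\le\kappa_0\|r\|^2$. By (4) and concavity, its length is at most

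$$b\|r\|\le\frac{b(\delta-\delta')}{c_0\|r\|}\le\frac{b\sqrt{\kappa_0}}{c_0(1-\theta_0)}\big(\delta^{1-\theta_0}-\delta'^{\,1-\theta_0}\big). \tag{12}$$

A plain step between retained points with $\delta=0$ has length zero. By Lemma B.1 and telescoping, the plain steps have finite total length.

Lemma B.1 also gives $F(w)-F^*\le\|r\|$ at all late retained points. So the plain steps of every late rejected round end at a point with

$$F(w)-F^*\le\tau, \tag{13}$$

where $\tau$ has its updated value. A replacement would then retain a point with $F<F^*$, which is impossible. Hence there are only finitely many replacements.

**Step 3: convergence.** By Steps 1 and 2, the retained points have finite length. They converge to a point $w^*$ with $F(w^*)=F^*$.

In the first iteration of a run, $p_0=0$ and so $\bar w_0=w_0$. An accepted round therefore starts at a point with $c_0\|r\|^2\le M\tau$. A rejected round contains a retained point with $\|r\|\le\tau$. Since $\operatorname{Res}$ has a closed graph, $0\in\operatorname{Res}(w^*)$. This proves (a).

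**Step 4: finitely many rejections.** Assume the hypothesis of (b) or (c), and suppose that infinitely many rounds are rejected. Take a late one. Let $w,\tau,M$ denote the values at its start, and put $\delta=F(w)-F^*$ and $R=\|w-w^*\|$.

The round makes no replacement, so its discarded point satisfies $F(w')\ge F^*-\tau$. Since the round is rejected,

$$\delta>(M-1)\tau\ge\tau. \tag{14}$$

By (13), the preceding round cannot have been rejected. So it was accepted, with threshold $2\tau$. Thus $w$ is the endpoint of a run with drop $d\le2\tau$, whose number of steps $N$ satisfies

$$\sqrt d/N\le(2\tau)^\theta/\sqrt\kappa\le2\tau^\theta/\sqrt\kappa .$$

Next, $R$ is at most the length of the remaining sequence of retained points. Let $\kappa'$ be the constant with which (5) holds, so that $\kappa'=\kappa$ in case (b). Step 1, together with (12) for the parameters $(\theta,\kappa')$, gives

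$$R\le\frac{b\sqrt{\kappa'}}{c_0(1-\theta)}\,\delta^{1-\theta}+\rho(\tau)\le C_2\sqrt\kappa\,\delta^{1-\theta},\qquad C_2=\frac{b\sqrt{\kappa'/\kappa}}{c_0(1-\theta)}+1 .$$

As $\tau\le\delta$, the quantity $E$ of that run satisfies

$$E\le(16ba^2+2aC_2)\,\delta^{1-\theta}\tau^\theta. \tag{15}$$

In case (c), Theorem 4.3(a) and (15) bound $\delta/\tau$ by a constant that does not depend on the round. This contradicts (14), because $M\to\infty$.

In case (b), $N=\lceil\sqrt\kappa\rceil$ is fixed, and (15) reads $E\le C_1\sqrt{\delta\tau}$. Also $R^2+d\le(C_2^2\kappa+2)\delta$, which tends to zero. Theorem 4.3(b) with $\xi=1/(2C_2^2\kappa+4)$ gives $\delta\le E$ in late rounds. Hence $\delta\le C_1^2\tau\le(M_0-1)\tau$, which again contradicts (14).

**Step 5: counting solves.** After the last rejection, $M$ is constant and every round halves $\tau$. At the start of such a round, summing the later drops gives $F(w)-F^*\le2M\tau$, and summing (11) gives $\|w-w^*\|=O(\tau^{1-\theta})$. It remains to count the solves until $2M\tau\le\varepsilon$. Each round costs at most $CMN\log^2(2N)$ solves.

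If $\theta=\frac12$, then $M=M_0$ is structural, $N=\lceil\sqrt\kappa\rceil$, and $\log_2(1/\varepsilon)+O(1)$ rounds suffice. This proves (b).

If $\theta>\frac12$, then $N$ grows geometrically and ends at $O(\varepsilon^{1/2-\theta})$. Summing the costs proves (c). ∎

## Appendix E: Proof for Theorem 4.5

The values $F(w^j)$ decrease, so they converge to $F^*=F(w^*)$. Put $d_j=\delta_j-\delta_{j+1}$. The residual at $w^j$ satisfies $c_0\|r\|^2\le d_j\to0$, so $w^*$ is a fixed point.

**A recursion.** Let $N_j=\lceil2^{\sqrt j}\rceil$, and suppose that $\|w^j-w^*\|=O(\delta_j^\alpha)$ for some $\alpha\in[0,\frac12)$. Theorem 4.3(a) gives $c>0$ such that, for large $j$,

$$d_j\ge c\,\delta_{j+1}\min\{1,\ N_j^2\,\delta_{j+1}^{1-2\alpha}\}.$$

With $e_j=N_j^{-2/(1-2\alpha)}$, it follows that

$$\delta_{j+1}\le\max\{e_j,\ \delta_j/(1+c)\}.$$

Since $e_{j-1}/e_j\to1$, we get $\delta_{j+1}/e_j\le\max\{1,\delta_j/e_{j-1}\}$ for large $j$. Therefore $\delta_{j+1}=O(e_j)$.

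As $\sum_{l\le j}N_l=O(N_j\log N_j)$, the runs up to index $j$ cost $O(N_j\log^3N_j)$ solves. So accuracy $\varepsilon$ is reached after $O(\varepsilon^{\alpha-1/2}\log^3(1/\varepsilon))$ solves. The set $K$ is bounded, so we may always take $\alpha=0$. This proves (a).

**Convergence under growth.** In both (b) and (c), we have $N_jd_j\to0$. In case (b), this follows from the bound $\delta_j=O(N_{j-1}^{-2})$ just proved. By Lemma C.1, the edges of the polygons tend to zero in length, and the values of $F$ at their vertices tend to $F^*$.

For small $\varrho>0$, we have $F\ge F^*+\mu\varrho^q$ on the shell $\varrho\le\|w-w^*\|\le2\varrho$. Late polygons can neither have a vertex in this shell nor step over it. Since $w^*$ is a cluster point, $w^j\to w^*$. Consequently $\|w^j-w^*\|\le(\delta_j/\mu)^{1/q}$ for large $j$, and the recursion with $\alpha=1/q$ proves (b).

**The case $q=2$.** Apply Theorem 4.3(b) with $\xi=\min\{1,\mu/2\}$ and $R^2\le\delta_{j+1}/\mu$. For large $j$,

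$$\delta_{j+1}\le(8ba^2+2)\,d_j+\frac aN\sqrt{\delta_{j+1}d_j/\mu}.$$

One of the two terms on the right is at least $\delta_{j+1}/2$. Hence $d_j\ge c\min\{1,\mu N^2\}\,\delta_{j+1}$ with $c=1/(16ba^2+4)$, which proves (c). ∎
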